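# Is one martingale enough for the adaptive estimation of a product of densities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte and Duval (2022) estimate the product $fg$ of two densities by inserting an overfitted estimator of $f$ into a projection or kernel estimator built on a sample from $g$. Their main results are three oracle inequalities: for model selection, for the Goldenshluger–Lepski method and for Penalized Comparison to Overfitting (PCO). We prove all three, with their constants, by treating the noise of both samples as a single martingale. Neither Talagrand's inequality nor any inequality for U-statistics is used. For PCO, the remainder improves from $\log(n)/n$ to $1/n$. **January 2027**

**Keywords.** Bandwidth selection. Martingales. Model selection. Oracle inequalities. Product of densities.

**AMS Classification.** 62G05, 62G07, 60G42.

## 1 Introduction

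Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$, $n\ge2$, be two independent i.i.d. samples with densities $f$ and $g$. The function to be estimated is $s=fg$. The estimators of Comte and Duval (2022) have the form

$$\widehat s_\ell=T_\ell\mu,\qquad \mu=\frac1n\sum_{i=1}^n\widehat f(Y_i)\,\delta_{Y_i},\tag{1}$$

where $\widehat f$ is an overfitted pilot estimator of $f$ and $T_\ell$ is a projection or a convolution. These authors show that three data-driven choices of $\ell$ balance the squared bias of $s$ against the variance.

Their proofs split the noise into three or four empirical processes and apply Talagrand's inequality repeatedly. For PCO, a double sum is further divided into nine terms, and the inequality of Houdré and Reynaud-Bouret (2003) for U-statistics is needed for each sample. This is the usual approach to PCO, from Lacour *et al.* (2017) to Comte and Marie (2021) and Marie and Sacko (2025). We know of no simpler proof of these results.

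The splitting can be avoided. Reveal the $X_i$ one at a time, and then the $Y_i$. The noise $\mu-\mathbb E\mu$ is then the last value of a martingale with $2n$ steps, and a first-order expansion of $\sqrt{r^2+\|\cdot\|^2}$ controls its smoothed norm at all times. This suffices for the first two selection rules. For PCO, all the linear and off-diagonal terms together form one real martingale, whose conditional variance is bounded through the norm just controlled. The only deviation inequalities we quote are the scalar Bernstein inequality and the maximal inequality for nonnegative supermartingales.

Several ingredients are borrowed. The truncation of the pilot, the elementary variance bounds and the deterministic comparison in section 5.2 follow Comte and Duval (2022). The initial expansion of the PCO criterion is that of Lacour *et al.* (2017). Reading a double sum as a martingale is classical, and underlies the work of Houdré and Reynaud-Bouret (2003). The exponential supermartingales are of the kind used by Freedman (1975) and, for vectors, by Pinelis (1994). Rakhlin and Sridharan (2015) reduce vector martingales to scalar ones by pathwise inequalities. Janz (2026) gives a Bernstein inequality in Hilbert space which, like Lemma 7.1 below, separates the trace of the covariance from its operator norm. We claim no novelty for this type of inequality, and we prove the version we need in a few lines.

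Sections 2 and 3 state the results for projection and kernel estimators, and section 4 contains some comments. The proofs occupy sections 5 and 6. The martingale inequality is proved in the Appendix.

## 2 Projection method

### 2.1 Estimator

Let $(\varphi_j)_{j\ge0}$ be an orthonormal basis of $\mathbb L^2(I)$, $I\subseteq\mathbb R$, extended by zero outside $I$. In this setting $s=fg\mathbf 1_I$ and norms are taken on $I$. Write $t_m$ for the orthogonal projection of $t$ on $S_m=\mathrm{span}(\varphi_0,\dots,\varphi_{m-1})$, and put $L(m)=\sup_x\sum_{j<m}\varphi_j^2(x)$. The pilot and the estimator are

$$\widehat f=\sum_{j<m^*}\Big(\frac1n\sum_{i=1}^n\varphi_j(X_i)\Big)\varphi_j,\qquad \widehat s_m=\sum_{j<m}\Big(\frac1n\sum_{i=1}^n\widehat f(Y_i)\varphi_j(Y_i)\Big)\varphi_j .$$

Throughout the paper, $F=\|f\|_\infty$ and $G=\|g\|_\infty$.

### 2.2 Model selection

On $\mathcal M_n=\{m\in\{1,\dots,n\}:L(m)\le n\}$, define

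$$\widehat m\in\arg\min_{m\in\mathcal M_n}\{-\|\widehat s_m\|^2+\mathrm{pen}(m)\},\qquad \mathrm{pen}(m)=\kappa F(F+G)\frac{L(m)}n .$$

The hypotheses are those of Comte and Duval (2022).

- **[A1]** $F$ and $G$ are finite.
- **[A2]** $L(m^*)\le Fn/(16\log n)$.
- **[A3]** $\sum_{j\ge1}j^a\langle f,\varphi_j\rangle^2\le C_a<\infty$ for some $a>1$.
- **[A4]** $\sup_j\|\varphi_j\|_\infty\le C_\varphi<\infty$. (The models are nested by construction.)
- **[A5]** For every $c>0$, $\sum_{m\in\mathcal M_n}e^{-c\sqrt{L(m)}}\le\Sigma(c)<\infty$, uniformly in $n$.

**Theorem 2.1.** *Under [A1]–[A5], for every $\kappa\ge96$,*

$$\mathbb E\|\widehat s_{\widehat m}-s\|^2\le\inf_{m\in\mathcal M_n}\Big\{3\|s-s_m\|^2+4\kappa F(F+G)\frac{L(m)}n\Big\}+16G^2\|f-f_{m^*}\|^2+\frac Cn,$$

*where $C$ depends only on $F,G,a,C_a,C_\varphi$ and $\Sigma$.*

This is their Theorem 2.1, with the threshold $96$ that they indicate. The constant $C$ depends on the same quantities as in their proof.

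## 3 Kernel estimators

### 3.1 Definition and assumptions

Put $K_h=h^{-1}K(\cdot/h)$ and $t_h=K_h\star t$. The pilot and the estimator are now

$$\widehat f=\frac1n\sum_{i=1}^nK_{h_o}(X_i-\cdot),\qquad \widehat s_h=\frac1n\sum_{i=1}^n\widehat f(Y_i)K_h(Y_i-\cdot),\quad h\in\mathcal H_n .$$

Again we keep the original hypotheses.

- **[B1]** $F$ and $G$ are finite.
- **[B2]** $K$ is even, bounded and integrable, with $\int K=1$.
- **[B3]$(p)$** $nh_o\ge 3p\,\|K\|_\infty\log(n)/(2F\|K\|_1)$.
- **[B4]** $\mathcal H_n\subset[1/n,1]$ has at most $n$ elements. For every $c>0$, $\sum_{h\in\mathcal H_n}e^{-c/h}\le\Sigma(c)<\infty$, uniformly in $n$.

### 3.2 Bandwidth selection with the Goldenshluger–Lepski method

The rule, adapted from Goldenshluger and Lepski (2011), is $\check h\in\arg\min_{h\in\mathcal H_n}\{A(h)+\kappa'V(h)\}$, where

$$A(h)=\max_{h'\in\mathcal H_n}\big[\|K_{h'}\star\widehat s_h-\widehat s_{h'}\|^2-\kappa V(h')\big]_+,\qquad V(h)=\frac{\|K\|_1^4\|K\|^2(F^2+G^2)}{nh}.$$

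**Theorem 3.1.** *Under [B1], [B2], [B3]$(3)$ and [B4], for $\kappa'\ge\kappa\ge288$,*

$$\mathbb E\|\widehat s_{\check h}-s\|^2\le C_0\inf_{h\in\mathcal H_n}\big\{\|K\|_1^4\|s_h-s\|^2+\kappa'V(h)\big\}+18\|K\|_1^4G^2\|f_{h_o}-f\|^2+\frac Cn,$$

*where $C_0$ is numerical and $C$ depends only on $F,G,K$ and $\Sigma$.*

The original statement displays no lower bound on $\kappa$, but its proof needs a numerical one in order to insert its inequality (34) into (33). Some restriction is unavoidable, since for $\kappa=\kappa'=0$ the right-hand side would have no variance term.

### 3.3 Bandwidth selection with PCO

Let $h_{\min}=\min\mathcal H_n$ and $c_0=4\|K\|_1^3\|K\|_\infty(F^2+G^2)$. Define

$$\widetilde h\in\arg\min_{h\in\mathcal H_n}\Big\{\|\widehat s_h-\widehat s_{h_{\min}}\|^2+2\,\mathrm{pen}_1(h)+\frac{2\kappa c_0}{nh}\Big\},\qquad \mathrm{pen}_1(h)=\frac{\langle K_h,K_{h_{\min}}\rangle}{n^2}\sum_{i=1}^n\widehat f^{\,2}(Y_i).$$

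**Theorem 3.2.** *Under [B1], [B2], [B3]$(3)$ and [B4], for $\theta\in(0,1/4)$ and $\kappa\ge1/4$,*

$$\begin{aligned}\mathbb E\|\widehat s_{\widetilde h}-s\|^2\le{}&2(1+c_1(\theta))\inf_{h\in\mathcal H_n}\Big\{\|s_h-s\|^2+\Big(1+\frac\kappa{1+\theta}\Big)\frac{c_0}{nh}\Big\}\\&+c_2(\theta)\|s_{h_{\min}}-s\|^2+c_3\|f_{h_o}-f\|^2+\frac Cn,\end{aligned}$$

*where $c_1(\theta)=2\theta(1-\theta)/(1-3\theta)$ and $c_2(\theta)=2(1+\theta^2)/\theta$. The constant $c_3$ depends only on $\theta,G,K$, and $C$ only on $\theta,F,G,K,\Sigma$.*

*Without the summability condition in [B4], the bound holds with $C\log(n)/n$ in place of $C/n$, and $C$ then depends only on $\theta,F,G,K$.*

Comte and Duval (2022) state this bound with the remainder $C\log(n)/n$, under the whole of [B4] and the stronger condition [B3]$(4)$.

## 4 Concluding remarks

The three theorems rest on one estimate, Lemma 5.1. Theorems 2.1 and 3.1 follow from it by deterministic arguments, and Theorem 3.2 requires one more scalar martingale. Because Lemma 5.1 holds at every intermediate time, it can take the place of the U-statistic inequalities.

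Assumptions [A3] and [A4] serve only to bound $\|f_{m^*}\|_\infty$. The thresholds $96$ and $288$ are not optimized and are not meant for calibration.

## 5 Proofs of section 2

The letter $C$ denotes constants with the dependence allowed in the theorems. The letter $R$ denotes nonnegative random variables that **do not depend on the model or bandwidth** and satisfy $\mathbb ER\le C/n$. Both may change from one occurrence to the next. Sections 5.1 and 5.3 cover both kinds of estimators.

### 5.1 Preliminary tools

We quote two classical facts.

- *Bernstein's inequality* (Boucheron *et al.* (2013), section 2.7). If the $U_i$ are i.i.d. with $|U_i|\le b$ and $\mathbb EU_i^2\le v$, then for $\tau>0$,
$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nU_i-\mathbb EU_1\Big|>\tau\Big)\le2\exp\Big(-\frac{n\tau^2}{2(v+b\tau/3)}\Big).$$
- *The maximal inequality.* A nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

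**Notation.** The two settings are described as follows.

| | Projection | Kernel |
|---|---|---|
| index $\ell$; pilot index $o$ | $m$; $m^*$ | $h$; $h_o$ |
| $k_\ell(x,y)$ | $\sum_{j<m}\varphi_j(x)\varphi_j(y)$ | $K_h(x-y)$ |
| $N$ | $1$ | $\Vert K\Vert_1\ge1$ |
| $D_\ell$ | $L(m)$ | $\Vert K\Vert^2/h$ |
| $\sigma_\ell^2$ | $3F(F+G)D_m/n$ | $9N^2(F^2+G^2)D_h/n$ |
| $\Lambda$ | $L(m^*)$ | $\Vert K\Vert_\infty/h_o$ |
| $\tau$ | $F$ | $2NF$ |

For a finite signed measure $\nu$, let $|\nu|$ be its total variation norm, $\nu(t)=\int t\,d\nu$ and $T_\ell\nu=\int k_\ell(\cdot,y)\,\nu(dy)$. Integrable functions are identified with measures. On $\mathbb L^2$, $T_\ell$ acts as a projection or a convolution, and

$$\|T_\ell t\|\le N\|t\|,\qquad \|T_\ell\nu\|\le\sqrt{D_\ell}\,|\nu|,\qquad\langle T_\ell\nu,t\rangle=\nu(T_\ell t),\qquad D_\ell\le Cn.\tag{2}$$

Put $f_o=T_of$, $s^o=f_og$ and $\zeta=\mu-s^o$, with $\mu$ as in (1). The measure $\zeta$ is centered, and

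$$\widehat s_\ell=T_\ell s^o+T_\ell\zeta,\qquad B_o:=\|s^o-s\|\le G\|f_o-f\|.\tag{3}$$

**Truncation of the pilot.** Let $w=f_o+(\widehat f-f_o)\mathbf 1_{\{|\widehat f-f_o|\le\tau\}}$. For kernels, $\|f_o\|_\infty\le NF$. For projections, [A3], [A4] and the Cauchy–Schwarz inequality give $\|f_o\|_\infty\le C_\varphi^2+C_\varphi(C_a\sum_{j\ge1} j^{-a})^{1/2}$. In both cases, $\|w\|_\infty\le C$.

For fixed $y$, we have $|k_o(X_1,y)|\le\Lambda$ and $\mathbb Ek_o^2(X_1,y)\le NF\Lambda$. The exponent in Bernstein's inequality is therefore $3nF/(8\Lambda)\ge6\log n$ under [A2], and $6nNF/(5\Lambda)\ge5\log n$ under [B3]$(3)$. Since also $\Lambda\le Cn$,

$$\mathbb P\big(\widehat f(y)\ne w(y)\big)\le2n^{-5},\qquad \|\widehat f\|_\infty\le Cn.\tag{4}$$

**The martingale.** Order the observations as $X_1,\dots,X_n,Y_1,\dots,Y_n$, and let $\mathbb E_i$ be the conditional expectation given the first $i$ of them. For $1\le i\le n$, consider the measures

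$$Z_i=k_o(X_i,\cdot)\,g,\qquad Z_{n+i}=w(Y_i)\,\delta_{Y_i},$$

whose conditional means are $f_og$ and $wg$. In the kernel case,

$$|Z_i|\le NG,\qquad |Z_{n+i}|\le3NF.\tag{5}$$

Define

$$d_i=\frac1n(Z_i-\mathbb E_{i-1}Z_i),\qquad \xi_k=\sum_{i\le k}d_i,\quad 0\le k\le2n.$$

Then $\zeta=\xi_{2n}+\rho$, where $\rho=\frac1n\sum_{i\le n}(\widehat f-w)(Y_i)\delta_{Y_i}-(\widehat f-w)g$. By Jensen's inequality and (4),

$$\mathbb E|\rho|^j\le2^j\int\mathbb E|\widehat f-w|^j\,g\le Cn^{j-5},\qquad j=1,2.\tag{6}$$

### 5.2 Proof of Theorem 2.1

The following lemma is proved in section 5.3.

**Lemma 5.1.** *Assume [A1]–[A5], or [B1], [B2], [B3]$(3)$ and [B4]. For all $\ell$ in the collection,*

$$\max_{k\le2n}\|T_\ell\xi_k\|^2\le4\sigma_\ell^2+R\qquad\text{and}\qquad\|T_\ell\zeta\|^2\le4\sigma_\ell^2+R.$$

Fix $m\in\mathcal M_n$ and let $m'=\max(m,\widehat m)$. The function $\widehat s_m$ minimizes $\|t\|^2-2\mu(t)$ over $S_m$, with minimum $-\|\widehat s_m\|^2$. The definition of $\widehat m$ thus gives

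$$\|\widehat s_{\widehat m}-s\|^2\le\|s_m-s\|^2+\mathrm{pen}(m)-\mathrm{pen}(\widehat m)+2\langle\widehat s_{\widehat m}-s_m,\;s^o-s+T_{m'}\zeta\rangle .$$

By $2xy\le x^2/4+4y^2$, the last term is at most

$$\tfrac12\|\widehat s_{\widehat m}-s\|^2+\tfrac12\|s_m-s\|^2+8B_o^2+8\|T_{m'}\zeta\|^2 .$$

For $\kappa\ge96$, we have $32\sigma_{m'}^2\le\mathrm{pen}(m)+\mathrm{pen}(\widehat m)$. Lemma 5.1 then yields

$$\|\widehat s_{\widehat m}-s\|^2\le3\|s_m-s\|^2+4\,\mathrm{pen}(m)+16B_o^2+R.$$

Take expectations and use (3). □

### 5.3 Proof of Lemma 5.1

We check the three hypotheses of Lemma 7.1 for the martingale $(T_\ell\xi_k)_k$. Centering can only decrease conditional second moments, so it suffices to consider the $Z_i$.

*Variance in one direction.* For $i\le n$, $Z_i(t)=T_o(gt)(X_i)$ has second moment at most $FN^2\|gt\|^2$. For $i>n$, $\mathbb E_{i-1}Z_i(t)^2=\int w^2t^2g$. Hence, for all $i\le 2n$,

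$$\mathbb E_{i-1}d_i(t)^2\le C\|t\|^2/n^2.\tag{7}$$

By (2), the same bound holds for $\mathbb E_{i-1}\langle T_\ell d_i,t\rangle^2$.

*Total variance.* We have $\sum_i\mathbb E_{i-1}\|T_\ell d_i\|^2\le\sigma_\ell^2$. For kernels this follows from (2) and (5). For projections, use $\|g\|^2\le G$ and $\|f_o\|^2\le F$ to get

$$\begin{aligned}\mathbb E_{i-1}\|T_mZ_i\|^2&\le F\sum_{j<m}\|g\varphi_j\|^2\le FG\,D_m&&(i\le n),\\ \mathbb E_{i-1}\|T_mZ_i\|^2&\le D_m\int w^2g\le(2FG+2F^2)D_m&&(i>n).\end{aligned}$$

*Increments.* For kernels, $\|T_hd_i\|\le b_h:=C\sqrt{D_h}/n$ by (5). For projections, $\|T_mZ_i\|$ is at most $G\sqrt\Lambda$ if $i\le n$ and $C\sqrt{D_m}$ if $i>n$, so $\|T_md_i\|\le b_m:=C/\sqrt n$. In both cases $b_\ell\le C/\sqrt n$.

For $c\in(0,1]$, introduce the weights

$$x_m=c\sqrt{L(m)},\qquad x_h=c\min(1/h,\,n^{1/4}).\tag{8}$$

They satisfy $\sum_\ell e^{-x_\ell}\le\Sigma(c)+ne^{-cn^{1/4}}$, which is bounded in $n$. Moreover, with $C$ independent of $c$,

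$$x_\ell/n+b_\ell^2x_\ell^2\le C\,(c\,\sigma_\ell^2+1/n).\tag{9}$$

Apply Lemma 7.1 with $v=C/n$ and $x=x_\ell+u$, $u>0$. Since $\sqrt3<1.8$, (9) allows us to fix $c$ so small that

$$\mathbb P\Big(\max_k\|T_\ell\xi_k\|>1.8\,\sigma_\ell+\frac{C(1+u)}{\sqrt n}\Big)\le e^{-x_\ell-u}.$$

Summing over $\ell$ and integrating in $u$ shows that $\Gamma=\max_{\ell,k}(\|T_\ell\xi_k\|-1.8\,\sigma_\ell)_+$ satisfies $\mathbb E\Gamma^2\le C/n$.

By (2), both norms in the lemma are at most $1.8\,\sigma_\ell+z$, with $z=\Gamma+C\sqrt n\,|\rho|$. Finally $(1.8\,\sigma_\ell+z)^2\le4\sigma_\ell^2+6z^2$, and $\mathbb Ez^2\le C/n$ by (6). □

## 6 Proofs of section 3

Write $B_h=\|s_h-s\|$. The operators $T_h$ commute with each other.

### 6.1 Proof of Theorem 3.1

We start with a deterministic inequality: for all $h,h'$,

$$\|T_{h'}s^o-s\|\le NB_o+\tfrac{20}{19}\|T_h(T_{h'}-\mathrm{Id})s^o\|+40NB_h.\tag{10}$$

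Let $\alpha,\alpha',z,y$ be the Fourier transforms of $K_h,K_{h'},s^o,s$ at a given frequency, so that $|\alpha|,|\alpha'|\le N$. Then

$$|\alpha'z-y|\le\begin{cases}|z-y|+\frac{20}{19}|\alpha(\alpha'-1)z|&\text{if }|\alpha-1|\le\frac1{20},\\[2pt] N|z-y|+2N|y|\le N|z-y|+40N|(\alpha-1)y|&\text{otherwise.}\end{cases}$$

Plancherel's formula gives (10).

Since $32N^2\sigma_{h'}^2=288V(h')$, Lemma 5.1 provides an $R$, now kept fixed, such that

$$8N^2\|T_{h'}\zeta\|^2\le\kappa V(h')+R\quad\text{for all }h'\in\mathcal H_n.\tag{11}$$

By (3), for all $h,h'$,

$$T_{h'}\widehat s_h-\widehat s_{h'}=T_{h'}(T_h-\mathrm{Id})s^o+(T_h-\mathrm{Id})T_{h'}\zeta.\tag{12}$$

Together, (11) and (12) give $A(h)\le2N^2(B_h+2NB_o)^2+R$. Fix $h$ and put $\Omega=NB_h+\sqrt{\kappa'V(h)}+\sqrt R$. By the definition of $\check h$,

$$J:=\big(A(\check h)+\kappa'V(\check h)\big)^{1/2}\le\sqrt8\,N^2B_o+2\Omega .$$

Using (11) again, and (12) with $(\check h,h)$ in place of $(h,h')$, we get

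$$\|T_{\check h}\zeta\|\le\big(\kappa'V(\check h)/8\big)^{1/2}+\Omega,\qquad\|T_h(T_{\check h}-\mathrm{Id})s^o\|\le A(\check h)^{1/2}+2\Omega .$$

Insert these bounds in (3) and in (10) with $h'=\check h$. As $(20/19)^2+1/8\le10/8$, the Cauchy–Schwarz inequality gives

$$\|\widehat s_{\check h}-s\|\le NB_o+\sqrt{10/8}\;J+44\,\Omega\le(1+\sqrt{10})N^2B_o+47\,\Omega .$$

Since $(1+\sqrt{10})^2<18$, the square of the right-hand side is at most $18N^4B_o^2$ plus a numerical multiple of $\Omega^2$. Take expectations. □

### 6.2 Proof of Theorem 3.2

Write $T_*=T_{h_{\min}}$, $B_*=B_{h_{\min}}$, $\bar s=T_*s^o$ and $\beta_h=T_hs^o-\bar s$. Then $\widehat s_h-\bar s=\beta_h+T_h\zeta$, and

$$\|\widehat s_h-\widehat s_{h_{\min}}\|^2=\|\widehat s_h-\bar s\|^2-2\psi(h)+\|T_*\zeta\|^2,\qquad\psi(h)=\langle\beta_h+T_h\zeta,\,T_*\zeta\rangle .$$

The term $\|T_*\zeta\|^2$ does not depend on $h$. The cross term is handled by the next lemma.

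**Lemma 6.1.** *For every $\varepsilon>0$ there is an $R$, with a constant depending also on $\varepsilon$, such that for all $h\in\mathcal H_n$,*

$$|\psi(h)-\mathrm{pen}_1(h)|\le\varepsilon\|\widehat s_h-\bar s\|^2+\frac{c_0}{4nh}+R.$$

Apply it at $h$ and at $\widetilde h$. Since $\kappa\ge1/4$, the definition of $\widetilde h$ gives

$$(1-2\varepsilon)\|\widehat s_{\widetilde h}-\bar s\|^2\le(1+2\varepsilon)\|\widehat s_h-\bar s\|^2+\Big(2\kappa+\frac12\Big)\frac{c_0}{nh}+R.\tag{13}$$

The measure $\zeta$ is the sum of the martingale increments $d_i$ formed with $\widehat f$ in place of $w$. Also $\mathbb E\widehat f^{\,2}(y)\le N^2F^2+NF\Lambda/n\le2N^2F^2$ and $\|K\|^2\le N\|K\|_\infty$. Orthogonality of the increments and (2) therefore yield

$$\mathbb E\|\widehat s_h-\bar s\|^2\le\|\beta_h\|^2+N^2(G^2+2F^2)\frac{D_h}n\le\|\beta_h\|^2+\frac{c_0}{2nh}.$$

Choose $\varepsilon\in(0,1/2)$ so that $\gamma^2:=(1+2\varepsilon)/(1-2\varepsilon)<1+\theta^2$. We have $\|\beta_h\|\le B_h+B_*+2NB_o$ and $\|\bar s-s\|\le B_*+NB_o$. Hence (13) and Minkowski's inequality give

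$$\big(\mathbb E\|\widehat s_{\widetilde h}-s\|^2\big)^{1/2}\le\gamma\Big[\Big((B_h+B_*)^2+(1+2\kappa)\frac{c_0}{nh}\Big)^{1/2}+B_*\Big]+4NB_o+\frac C{\sqrt n}.$$

Square this, using $\gamma^2<1+\theta^2$ to separate the last two terms and $(x+y)^2\le x^2/(1-\theta)+y^2/\theta$ inside the bracket:

$$\mathbb E\|\widehat s_{\widetilde h}-s\|^2\le\frac{1+\theta^2}{1-\theta}\Big(2B_h^2+(1+2\kappa)\frac{c_0}{nh}\Big)+(1+\theta^2)\Big(\frac2{1-\theta}+\frac1\theta\Big)B_*^2+c_3\|f_o-f\|^2+\frac Cn.$$

The first assertion follows, because for $\theta<1/4$,

$$\frac{1+\theta^2}{1-\theta}\le\frac{1-2\theta}{1-3\theta}=\frac{1+c_1(\theta)}{1+\theta}\qquad\text{and}\qquad\frac2{1-\theta}\le\frac1\theta .$$

The second assertion is proved in section 6.2.2. □

#### 6.2.1 Proof of Lemma 6.1

The bilinear form $Q(\nu,\nu')=\langle T_h\nu,T_*\nu'\rangle=\nu(T_hT_*\nu')$ is symmetric. For measures $\nu,\nu'$ and a bounded integrable function $t$,

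$$|Q(\nu,\nu')|\le\frac{N\|K\|_\infty}h|\nu||\nu'|,\qquad|Q(\nu,t)|\le N^2|\nu|\,\|t\|_\infty.\tag{14}$$

We have $\psi(h)=\zeta(T_*\beta_h)+Q(\zeta,\zeta)$ and $\|T_*\beta_h\|_\infty\le C$. By (5), $|d_i|\le C/n$ and $|\xi_{2n}|\le C$. Replacing $\zeta$ by $\xi_{2n}$ thus changes $\psi(h)$ by at most $Cn(|\rho|+|\rho|^2)$, which is an $R$ by (6). After this replacement, $\psi(h)$ becomes

$$\sum_{i=1}^{2n}Q(d_i,d_i)+\sum_{i=1}^{2n}\Delta_i,\qquad\Delta_i=d_i(T_*\beta_h+2\phi_{i-1}),\quad\phi_k=T_*T_h\xi_k,$$

and the $\Delta_i$ are real martingale differences.

**Study of the diagonal.** The functions $\mathbb E_{i-1}Z_i$ are bounded by $C$, so (5) and (14) give $|Q(d_i,d_i)-n^{-2}Q(Z_i,Z_i)|\le C/n^2$. For $i\le n$, they also give $|Q(Z_i,Z_i)|\le N^3\|K\|_\infty G^2/h$.

The sum $n^{-2}\sum_{i>n}Q(Z_i,Z_i)$ is exactly $\mathrm{pen}_1(h)$ with $w$ in place of $\widehat f$. The difference between the two is at most $Cn^{-1}\sum_{i\le n}|\widehat f^{\,2}-w^2|(Y_i)$, which is an $R$ by (4). Therefore

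$$\Big|\sum_iQ(d_i,d_i)-\mathrm{pen}_1(h)\Big|\le\frac{N^3\|K\|_\infty G^2}{nh}+R.\tag{15}$$

**Study of the martingale.** For $\eta\in(0,1]$, let $\lambda_h=\eta n\min(1,hn^{1/4})$. Take the weights (8) with $c=\eta^2$, so that $x_h/\lambda_h=\eta/(nh)$. Since $e^{\min(u,1)}\le1+u+u^2$ for every real $u$, successive conditioning shows that

$$W_h^\pm=\sum_i\big\{\min(\pm\lambda_h\Delta_i,1)-\lambda_h^2\,\mathbb E_{i-1}\Delta_i^2\big\}\quad\text{satisfies}\quad\mathbb Ee^{W_h^\pm}\le1.$$

Using $u=\min(u,1)+(u-1)_+$ and $W\le x_h+e^{W-x_h}$, we obtain

$$\Big|\sum_i\Delta_i\Big|\le\lambda_h\sum_i\mathbb E_{i-1}\Delta_i^2+\frac\eta{nh}+r_h,\tag{16}$$

where

$$r_h=\frac1{\lambda_h}\Big\{e^{W_h^+-x_h}+e^{W_h^--x_h}+\sum_i(\lambda_h|\Delta_i|-1)_+\Big\}.$$

By (7), the first term on the right of (16) is at most $C\eta(\|\beta_h\|^2+\max_k\|T_h\xi_k\|^2)$. Since $\beta_h=\widehat s_h-\bar s-T_h\zeta$, Lemma 5.1 gives

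$$\Big|\sum_i\Delta_i\Big|\le C_1\eta\Big(\|\widehat s_h-\bar s\|^2+\frac1{nh}\Big)+R+r_h,\tag{17}$$

with $C_1$ independent of $\eta$. Also $\lambda_h|d_i(T_*\beta_h)|\le C_2\eta$, with $C_2$ independent of $\eta$. Fix $\eta$ such that

$$C_1\eta\le\min(\varepsilon,\,N^3\|K\|_\infty F^2),\qquad C_2\eta\le1/2.$$

As $c_0/4=N^3\|K\|_\infty(F^2+G^2)$, the lemma follows from (15) and (17) once we show that $\mathbb E\sum_hr_h\le C/n$.

**Study of $r_h$.** If $h\ge n^{-1/4}$, then $\lambda_h=\eta n$ and $x_h=c/h$. Otherwise $\lambda_h\ge\eta$ and $x_h=cn^{1/4}$. The exponential terms thus contribute at most

$$2\sum_h\frac{e^{-x_h}}{\lambda_h}\le\frac{2\Sigma(c)}{\eta n}+\frac{2n}\eta e^{-cn^{1/4}}\le\frac Cn .$$

For the remaining terms, the condition $C_2\eta\le1/2$ gives $(\lambda_h|\Delta_i|-1)_+\le|4\lambda_hd_i(\phi_{i-1})|^{12}$.

For fixed $y$, $(\phi_k(y))_k$ is a real martingale with increments bounded by $b=C/(nh)$. Apply Lemma 7.1 with $\sigma^2=v=2nb^2$ and integrate the tail. This gives $\mathbb E|\phi_k(y)|^{12}\le C(h\sqrt n)^{-12}$, uniformly in $k$ and $y$.

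Next, $|Z_i(\phi_{i-1})|\le C\int|\phi_{i-1}|\,d\pi_i$, where $\pi_i$ is the probability measure $|K_{h_o}(X_i-y)|\,dy/N$ if $i\le n$ and $\delta_{Y_{i-n}}$ if $i>n$. This measure is independent of $\phi_{i-1}$, so Jensen's inequality gives $\mathbb E|Z_i(\phi_{i-1})|^{12}\le C(h\sqrt n)^{-12}$. Centering costs at most a factor $2^{12}$. Since $\lambda_h\le hn^{5/4}$, we conclude that

$$\mathbb E(\lambda_h|\Delta_i|-1)_+\le C\Big(\frac{\lambda_h}{hn^{3/2}}\Big)^{12}\le\frac C{n^3}.$$

There are at most $2n^2$ pairs $(i,h)$, and $\lambda_h\ge\eta$. These terms therefore also contribute at most $C/n$. □

#### 6.2.2 The bound without summability

The function $\Sigma$ was used only to bound the sum of $e^{-x_h}$ over $h\ge n^{-1/4}$. For these bandwidths, add $\log n$ to $x_h$, so that this sum is at most $1$.

In (9), the term $1/n$ then becomes $\log(n)/n$, because $b_h^2\le Cn^{-7/4}$ for these $h$. In (16), the term $\eta/(nh)$ increases by $\log(n)/(\eta n)$. Nothing else changes. Lemmas 5.1 and 6.1 thus hold with $\mathbb ER\le C\log(n)/n$ and $C$ free of $\Sigma$, which gives the second assertion of Theorem 3.2. □

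## 7 Appendix

**A martingale inequality in Hilbert space.**

**Lemma 7.1.** *Let $M_k=e_1+\dots+e_k$, $0\le k\le q$, be a martingale in a separable real Hilbert space. Let $b,\sigma,v$ be positive constants such that, almost surely, for every $i$ and every vector $t$,*

$$\|e_i\|\le b,\qquad\sum_{j=1}^q\mathbb E_{j-1}\|e_j\|^2\le\sigma^2,\qquad\mathbb E_{i-1}\langle e_i,t\rangle^2\le\frac vq\|t\|^2.$$

*Then, for every $x>0$,*

$$\mathbb P\Big(\max_{k\le q}\|M_k\|>\sqrt3\,\sigma+2\sqrt{vx}+3bx\Big)\le e^{-x}.$$

**Proof.** Put $r=\sqrt3\,\sigma/2$, $\Phi_k=(r^2+\|M_k\|^2)^{1/2}$ and $\omega_i=\langle M_{i-1},e_i\rangle/\Phi_{i-1}$. Both $\Phi_i-\Phi_{i-1}$ and $|\omega_i|$ are at most $b$. By concavity of the square root,

$$\Phi_i-\Phi_{i-1}\le\omega_i+\frac{\|e_i\|^2}{2r}.$$

Let $0<\lambda\le1/(3b)$. The exponential is increasing and $3/2$-Lipschitz on $(-\infty,1/3]$, so

$$e^{\lambda(\Phi_i-\Phi_{i-1})}\le e^{\lambda\omega_i}+\frac{3\lambda}{4r}\|e_i\|^2\le1+\lambda\omega_i+\lambda^2\omega_i^2+\frac{3\lambda}{4r}\|e_i\|^2 .$$

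Since $\mathbb E_{i-1}\omega_i=0$ and $\mathbb E_{i-1}\omega_i^2\le v/q$, the process

$$\exp\Big(\lambda(\Phi_k-r)-\frac{\lambda^2vk}q-\frac{3\lambda}{4r}\sum_{i\le k}\mathbb E_{i-1}\|e_i\|^2\Big)$$

is a supermartingale started at $1$. By the maximal inequality, with probability at least $1-e^{-x}$, for all $k$,

$$\|M_k\|\le\Phi_k\le r+\frac{3\sigma^2}{4r}+\lambda v+\frac x\lambda=\sqrt3\,\sigma+\lambda v+\frac x\lambda .$$

Choose $1/\lambda=\sqrt{v/x}+3b$. □

## References

[1] Boucheron, S., Lugosi, G. and Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press, 2013.

[2] Comte, F. and Duval, C. Should we estimate a product of density functions by a product of estimators? Preprint, version of March 9, 2022. Statement and equation numbers refer to this version.

[3] Comte, F. and Marie, N. On a Nadaraya-Watson estimator with two bandwidths. *Electron. J. Stat.* **15**(1), 2566–2607, 2021.

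[4] Freedman, D. A. On tail probabilities for martingales. *Ann. Probab.* **3**(1), 100–118, 1975.

[5] Goldenshluger, A. and Lepski, O. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**(3), 1608–1632, 2011.

[6] Houdré, C. and Reynaud-Bouret, P. Exponential inequalities, with constants, for U-statistics of order two. *Stochastic Inequalities and Applications*, Progr. Probab. 56, Birkhäuser, 55–69, 2003.

[7] Janz, D. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.

[8] Lacour, C., Massart, P. and Rivoirard, V. Estimator selection: a new method with applications to kernel density estimation. *Sankhya A* **79**(2), 298–335, 2017.

[9] Marie, N. and Sacko, O. Nadaraya-Watson type estimator of the transition density function for diffusion processes. arXiv:2502.14498, 2025.

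[10] Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**(4), 1679–1706, 1994.

[11] Rakhlin, A. and Sridharan, K. On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925, 2015.
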